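# How Long Does Repetition Prevent Forgetting? Sharp Time Limits for Nonlinear Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model that cycles $m$ times through $T$ consistent tasks has forgetting $O(T^2/m)$. We determine how long repetition protects a model that is slightly nonlinear. At each step the learner moves to the nearest exact solution of the current task. The solution sets are smooth manifolds of reach at least $R$, with a common point within distance 1 of the initialization. For $T\ge3$ we find two sharp time scales.

- In cyclic order, the bound $O(T^2/m)$ holds for $cR^2$ steps. There are tasks for which forgetting is at least $cR^2$ at every step after $CR^2$.
- In uniformly random order, with any prescribed probability less than one, forgetting stays bounded for $cR^4$ steps and has time average $O(R^{-2})$. Here $R$ is large, and the constants depend on $T$ and on the probability.
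- No order lasts longer. There are three tasks in $\mathbb R^7$ for which every order, even an adaptive one, has forgetting at least $cR^2$ once it has gone through all the tasks $CR^4$ times.

With two tasks there is no breakdown. None of the bounds depends on the dimension.

## 1 Introduction

A model trained on one task at a time can lose what it learned earlier. For linear regression, revisiting the tasks cures this. Evron et al. [Evr+22] showed that cyclic forgetting tends to zero uniformly over the data. Swartworth et al. [Swa+23] proved the dimension-free bound $O(T^2/m)$ by computing the possible numerical ranges of a product of projections.

A main reason to study linear models is that wide networks are close to linear [JGH18, LZB20]. But the linear bounds need many repetitions, and over many repetitions a small curvature can have a large effect. We ask how long the protection lasts, and whether the order of the tasks matters.

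### 1.1 Setting

Task $t$ is described by the closed set $M_t\subset\mathbb R^d$ of parameters that solve it. Given an order $t_1,t_2,\dots\in\{1,\dots,T\}$, the learner sets
$$w_k\in\operatorname*{argmin}_{w\in M_{t_k}}\|w-w_{k-1}\|,$$
with any measurable rule for ties. For affine $M_t$ this is the update studied in [Evr+22, Swa+23]. The *forgetting* is
$$F(k)=\frac1T\sum_{t=1}^T\operatorname{dist}(w_k,M_t)^2 .$$
It bounds the average squared loss when the residuals are 1-Lipschitz, which is the normalization in those papers.

Let $M$ be a smooth embedded submanifold without boundary that is closed as a subset of $\mathbb R^d$. Let $N_p$ be the orthogonal projection onto its normal space at $p$. We call $M$ *$R$-flat* if
$$\|N_p(q-p)\|\le\frac{\|q-p\|^2}{2R}\qquad(p,q\in M).\tag{1}$$
Equivalently, $M$ has reach at least $R$ [Fed59, Theorem 4.18]. A sphere of radius $R$ is $R$-flat, and an affine subspace is $R$-flat for every $R$.

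An *$R$-flat instance* consists of $R$-flat tasks $M_1,\dots,M_T$ and a point $w_0$ such that $\|w_0-w_*\|\le1$ for some $w_*\in\bigcap_tM_t$. Nothing is assumed about the angles between the tasks. We take $R\ge1$ throughout. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

### 1.2 Main results

The linear bound survives for a time quadratic in $R$.

**Theorem 1.** *Let $c_0=1/1500$. On every $R$-flat instance and in every order, $F(k)\le2$ for $k\le c_0R^2$. In cyclic order,*
$$F(mT)\le \frac{CT^2}{m}\qquad\text{whenever } m\ge1 \text{ and } mT\le c_0R^2 .$$

A constant factor later, the learner can be far worse off than when it started.

**Theorem 2.** *For all $T\ge3$ and $R\ge1$ there is an $R$-flat instance in $\mathbb R^3$ with $F(0)\le C/R^2$ for which the cyclic order gives $F(k)\ge cR^2$ for every $k\ge CR^2$.*

So in the worst case the cyclic order breaks down as early as any order can. Randomizing the order squares the time.

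**Theorem 3.** *For every $T$ and $p\in(0,1)$ there are $c,C,R_0>0$, depending only on $T$ and $p$, with the following property. Let $R\ge R_0$, let $k=\lfloor cR^4\rfloor$, and draw $t_1,t_2,\dots$ independently and uniformly. On every $R$-flat instance, with probability at least $1-p$,*
$$\max_{j\le k}F(j)\le C\qquad\text{and}\qquad\frac1k\sum_{j<k}F(j)\le\frac C{R^2}.$$

One might hope that a better schedule avoids the breakdown altogether. None does. Call an interval of steps a *round* if every task is trained during it.

**Theorem 4.** *For all $T\ge3$ and $R\ge1$ there is an $R$-flat instance in $\mathbb R^7$ with $F(0)\le C/R^2$ and the following property. For every order, $F(k)\ge cR^2$ whenever the first $k$ steps contain at least $CR^4$ disjoint rounds.*

One instance defeats all sequences of tasks, so the theorem covers reshuffled, back-and-forth and adaptive orders. For fixed $T$, a random order completes rounds at a linear rate, so the exponent 4 in Theorem 3 is optimal. The failure is caused by sequential training: moving instead to the average of the $T$ nearest points never increases $F$.

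Theorem 1 also applies to wide networks (Section 7). The instances in Theorems 2 and 4 are constructed manifolds, and we do not claim that a particular architecture realizes them. All our results concern the nearest-point update, and we do not optimize the dependence on $T$.

### 1.3 Related work

The closest work is [Swa+23]. It determines the possible values of $\langle v_0,v_1\rangle\cdots\langle v_{k-1},v_0\rangle$ for complex unit vectors. These are real for $k=2$ and can have a phase for $k\ge3$. Its supplement also observes that inconsistent affine tasks, such as three lines bounding a triangle, drive the learner into a limit cycle. Our lower bounds grow out of these two facts. A cross-section of consistent curved tasks can be inconsistent, and if the cross-sections twist, the signed area of the limit cycle propels the learner along the twist.

For subspaces, Badea and Seifert [BS16] obtained the $O(1/m)$ rate for the movement per cycle. Reich and Zalas [RZ23] deduced rates for the distances to the tasks. For three or more convex sets, the dimension-free last-iterate bounds on forgetting in [Evr+23, RZ23] have exponent $1/2$ in $m$. Random orders on affine and convex sets are treated in [SK26].

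For nonconvex sets, local linear convergence is known under transversality assumptions [LM08, LLM09], and Noll and Rondepierre [NR16] allow certain tangential intersections of two sets. Schliserman et al. [Sch+26] show that sequential projections for homogeneous networks can forget catastrophically, and they give local linear convergence guarantees. Here we show that failure occurs for arbitrarily small curvature and for all orders at once, and we determine when it occurs.

Two of our tools have older relatives. Lemma 8 is in the spirit of the angle-bounded operators of [BH77]. The potential in Section 5 is modeled on the Moreau envelope, as used for stochastic methods in [DD19].

## 2 One projection onto a curved task

If $p$ is a nearest point of an $R$-flat manifold $M$ to $x$, then $x-p$ is normal at $p$. So (1) gives
$$\langle x-p,q-p\rangle\le\frac{\|x-p\|\,\|q-p\|^2}{2R}\qquad(q\in M).\tag{2}$$
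In particular, the nearest point is unique when $\operatorname{dist}(x,M)<R$. We need two more standard consequences of (1).

**Lemma 5.** *Let $M$ be $R$-flat, let $p,q\in M$, and let $v\in\mathbb R^d$. Then*
$$\operatorname{dist}(p+v,M)\le\|N_pv\|+\frac{\|v-N_pv\|^2}{2R},\qquad \|(I-N_p)N_q\|\le\frac{3\|p-q\|}R .$$

*Proof.* As $M$ is complete, each unit tangent vector $e$ at $p$ starts a geodesic $\gamma$ defined for all times. Its acceleration is normal, so (1) at nearby points of $\gamma$ gives $\|\gamma''\|\le1/R$. Hence $\|\gamma(\ell)-p-\ell e\|\le\ell^2/(2R)$, which proves the first claim.

Now take $\ell=\|p-q\|$. Then $\|\gamma(\ell)-q\|\le2\ell$, and
$$\ell\|N_qe\|\le\|N_q(\gamma(\ell)-q)\|+\|N_q(p-q)\|+\frac{\ell^2}{2R}\le\frac{3\ell^2}R .$$
Taking adjoints gives the second claim. □

The next lemma replaces the Pythagorean theorem.

**Lemma 6.** *Let $p$ be a nearest point of a closed set $M$ to $x$, and suppose that (2) holds. If $\operatorname{dist}(z,M)\le a$ and $r=\|x-z\|$, then*
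$$\|p-z\|^2+\tfrac12\|x-p\|^2\le r^2+2\theta^2,\qquad \theta:=a+\frac{2(r+a)^2}R .$$

*Proof.* Take $q\in M$ with $\|q-z\|\le a$. Then $\|p-q\|\le2\|x-q\|\le2(r+a)$, so (2) gives $\langle x-p,z-p\rangle\le\theta\|x-p\|$. Therefore
$$r^2\ge\|p-z\|^2+\|x-p\|^2-2\theta\|x-p\|\ge\|p-z\|^2+\tfrac12\|x-p\|^2-2\theta^2 .\qquad\square$$

From now on, $n_j:=w_{j-1}-w_j$ denotes the $j$th step.

## 3 The cyclic bound holds for $R^2$ steps

We prove Theorem 1 under the following weaker hypothesis, which Section 7 will use.

**(H)** The sets $M_t$ are closed, $\|w_0-w_*\|\le1$, and $\operatorname{dist}(w_*,M_t)\le1/R$ for each $t$. Inequality (2) holds for each $M_t$ whenever $\|p-w_*\|\le5$.

Only the bound $F(k)\le2$ uses that $w_*$ is an exact solution.

**Lemma 7.** *Assume (H), and let $K\le2c_0R^2$. In any order and for $1\le j\le K$,*
$$\|w_j-w_*\|^2+\tfrac12\|n_j\|^2\le\|w_{j-1}-w_*\|^2+722/R^2 .\tag{3}$$
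*Moreover $\|w_j-w_*\|^2\le2$, $\ \sum_{j\le K}\|n_j\|^2\le4$, and $\sum_{j\le K}\|n_j\|\le R/4$.*

*Proof.* If $\|w_{j-1}-w_*\|\le2$, then $\|n_j\|\le3$ and $\|w_j-w_*\|\le5$. Lemma 6 then applies with $\theta\le19/R$ and gives (3). Since $722K/R^2\le1$, induction gives the next two bounds. The last follows by Cauchy–Schwarz. □

This proves the first claim of Theorem 1. For the rest of the section the order is cyclic and $K=(m+1)T\le2c_0R^2$.

The cycle map is nonlinear, so it has no numerical range. We show instead that an orbit of roughly constant speed keeps its direction for about $m/T$ cycles. Since the orbit is bounded, its speed must be $O(T/m)$.

Let $1\le i,j\le K$ with $i\equiv j\pmod T$. Expanding a square and using (2) twice gives
$$\begin{aligned}\|w_{i-1}-w_{j-1}\|^2-\|w_i-w_j\|^2&=\|n_i-n_j\|^2+2\langle n_i-n_j,w_i-w_j\rangle\\&\ge\|n_i-n_j\|^2-\frac{\|n_i\|+\|n_j\|}R\|w_i-w_j\|^2 .\end{aligned}\tag{4}$$
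By Lemma 7, the product of the factors $1-(\|n_j\|+\|n_{j+T}\|)/R$ is at least $1/2$. So the speed is almost monotone:
$$\|w_j-w_{j+T}\|\le2\|w_i-w_{i+T}\|\qquad(0\le i\le j\le mT).\tag{5}$$

For cycle numbers $0\le a,b\le m$, put
$$x_a=w_{aT},\qquad v_a=x_a-x_{a+1},\qquad\delta_a=\frac1R\sum_{t=1}^T\|n_{aT+t}\|,$$
$$L_{ab}=\|x_a-x_b\|^2-\|x_{a+1}-x_{b+1}\|^2,\qquad G_{ab}=\langle v_a+v_b,x_a-x_b\rangle .$$
Note that $\sum_a\delta_a\le1/4$. The next lemma says that $G$ is nearly additive.

**Lemma 8.** *Suppose that $\{w_{aT+t},w_{bT+t},w_{cT+t}\}$ has diameter at most $D$ for each $t=1,\dots,T$. Then*
$$|G_{ab}+G_{bc}-G_{ac}|\le\tfrac T2(L_{ab}+L_{bc}+L_{ac})+T(\delta_a+\delta_b+\delta_c)D^2 .$$

*Proof.* For triples of vectors indexed by $a,b,c$, define
$$\Omega(n,y)=\langle n_a,y_c-y_b\rangle+\langle n_b,y_a-y_c\rangle+\langle n_c,y_b-y_a\rangle .$$
Let $n^t$ and $p^t$ be the triples with entries $n^t_i=n_{iT+t}$ and $p^t_i=w_{iT+t}$. Then $v=\sum_tn^t$ and $x=p^t+\sum_{s\le t}n^s$, so
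$$G_{ab}+G_{bc}-G_{ac}=\Omega(v,x)=\sum_t\Omega(n^t,p^t)+\sum_{s\le t}\Omega(n^t,n^s).$$

By (2), the numbers
$$E^t_{ij}=\langle n^t_i,p^t_i-p^t_j\rangle+\frac{\|n_i^t\|D^2}{2R}$$
are nonnegative. Also
$$\Omega(n^t,p^t)=E^t_{ab}+E^t_{bc}+E^t_{ca}-E^t_{ac}-E^t_{ba}-E^t_{cb}.$$
So the first sum is at most $\mathcal E$ in absolute value, where $\mathcal E$ is the sum of $E^t_{ij}$ over all $t$ and the six ordered pairs.

Put $\alpha_t=n^t_a-n^t_c$ and $\beta_t=n^t_b-n^t_c$. Then $\Omega(n^t,n^s)=\langle\beta_t,\alpha_s\rangle-\langle\alpha_t,\beta_s\rangle$. So the second sum is at most
$$\Big(\sum_t\|\alpha_t\|\Big)\Big(\sum_t\|\beta_t\|\Big)\le\tfrac T2\mathcal A$$
in absolute value, where $\mathcal A$ is the sum of $\|n^t_i-n^t_j\|^2$ over all $t$ and the three unordered pairs.

Finally, summing the identity in (4) gives
$$\mathcal A+2\mathcal E=L_{ab}+L_{bc}+L_{ac}+2(\delta_a+\delta_b+\delta_c)D^2,$$
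and $\mathcal E+\frac T2\mathcal A\le\frac T2(\mathcal A+2\mathcal E)$. □

*Proof of Theorem 1.* Let $a_*$ maximize $a\|v_a\|$ over $1\le a\le m$. We claim that $a_*\|v_{a_*}\|\le CT$. Put $N=\lfloor a_*/4\rfloor$ and $V=4\|v_{a_*}\|$. All iterates are within distance 4 of each other, so we may assume that $N\ge192T$ and $V>0$.

We work with cycle numbers in $J=[\lceil a_*/2\rceil,a_*]$. Maximality gives $\|v_{\lceil a_*/2\rceil}\|\le V/2$. So (5) shows that for $a,b\in J$ and $1\le t\le T$,
$$V/8\le\|v_a\|\le V,\qquad\|w_{aT+t}-w_{bT+t}\|\le|a-b|V .$$

Below, $\sum'$ is a sum over any $N$ consecutive values of $a$ for which all the subscripts shown lie in $J$. Telescoping gives $\sum'L_{a,a+h}\le h^2V^2$. Lemma 8 with $D=2hV$ then gives
$$\sum\nolimits'|G_{a,a+h}+G_{a+h,a+2h}-G_{a,a+2h}|\le6Th^2V^2 .\tag{6}$$

By Cauchy–Schwarz and (4),
$$\|v_a-v_{a+1}\|^2\le T\big(L_{a,a+1}+(\delta_a+\delta_{a+1})V^2\big),$$
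so $\sum'\|v_a-v_{a+1}\|^2\le2TV^2$. Also $G_{a,a+1}\ge V^2/32-\frac12\|v_a-v_{a+1}\|^2$. This proves the case $h=1$ of
$$\sum\nolimits'G_{a,a+h}\ge h\Big(\frac N{32}-3Th\Big)V^2 .$$
By (6), the inequality for $h$ implies the inequality for $2h$. So it holds for all powers of two $h\le N$.

Choose such an $h$ with $N/(384T)<h\le N/(192T)$. Since $G_{a,a+h}\le8V$, we get $hNV^2/64\le8NV$. Thus $V\le CT/N$, which proves the claim.

In particular $\|v_m\|\le CT/m$. Summing (3) over one cycle gives
$$\frac12\sum_{t=1}^T\|n_{mT+t}\|^2\le4\|v_m\|+\frac{722T}{R^2}\le\frac{CT}m .$$
This cycle visits every task, so $\operatorname{dist}(w_{mT},M_s)^2\le T\sum_t\|n_{mT+t}\|^2\le CT^2/m$ for every $s$. □

## 4 Cyclic order fails after $R^2$ steps

The tasks will be the three strands of a widening helix. The widening pushes the learner toward the solution. The twist pushes it away, and is stronger.

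*Proof of Theorem 2.* Put $\delta=1/R$. We construct 1-flat tasks with $\|w_0-w_*\|\le\delta$, and then dilate by $R$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/8]$ and 1 on $[1/5,\infty)$. For a small absolute constant $\kappa>0$, let
$$g(u)=\kappa\,\chi(u/\delta)\,\frac{u^2}{1+u^2}\,e^{6i\log u}\qquad(u>0),$$
and let $g(u)=0$ for $u\le0$. Then $|g'|,|g''|\le C\kappa$, uniformly in $\delta$. With $\zeta=e^{-2\pi i/3}$, consider the curves
$$S_l=\{(u,\zeta^lg(u)):u\in\mathbb R\}\subset\mathbb R\times\mathbb C,\qquad l\in\mathbb Z/3 .$$
They contain $w_*=0$, and by Taylor's theorem they are 1-flat when $\kappa$ is small.

Set $M_t=S_t$ for $t\le3\lfloor T/3\rfloor$, and $M_t=S_0$ for the remaining $t$. Start at $w_0=(\delta/2,g(\delta/2))$. Then $\|w_0\|\le\delta$ and $F(0)\le C\delta^4$. At least $3k/5$ of the first $k$ steps go from some $S_l$ to $S_{l+1}$, and the others do not move.

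Consider a step from $(u,\zeta^lg(u))$, with $u\ge\delta/2$, to $(u',\zeta^{l+1}g(u'))$. Put $h=u'-u$. Comparing with the point of $S_{l+1}$ above $u$ gives $|h|\le\sqrt3|g(u)|\le u/2$. So $u'\ge\delta/4$, and
$$\frac{g'(u')}{g(u')}=\frac{\gamma+6i}{u'},\qquad\gamma:=\frac2{1+u'^2}\le2 .$$
The step is normal to $S_{l+1}$, which means that
$$h=\operatorname{Re}\Big[(g(u)-\zeta g(u'))\,\overline{\zeta g'(u')}\Big]=\Big(3\sqrt3-\frac{3\gamma}2\Big)\frac{|g(u')|^2}{u'}+O(\kappa^2|h|).$$
Since $3\sqrt3-3>2$, for small $\kappa$ we get $h\ge|g(u')|^2/u'>0$. So $u$ never decreases.

While $u\le1$ we have $h\ge\kappa^2u'^3/25$, and therefore
$$u^{-2}-u'^{-2}\ge\frac{2h}{u'^3}\ge\frac{2\kappa^2}{25}.$$
Hence $u>1$ from step $C\delta^{-2}$ onward, and then $|g(u)|\ge\kappa/2$. The strands are graphs of 1-Lipschitz functions, so the iterate is at distance at least $\kappa/2$ from both of the other strands. These account for at least $T/5$ tasks, so $F(k)\ge\kappa^2/20$. Dilation multiplies $F$ by $R^2$. □

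## 5 Random order lasts for $R^4$ steps

In this section we divide all lengths by $R$, so the tasks are 1-flat and $\|w_0-w_*\|\le1/R$. Constants may depend on $T$.

We compare the learner with a reference point $z$, which we update once per long epoch. Define
$$\varphi(z)=\frac1{2T}\sum_t\operatorname{dist}(z,M_t)^2,\qquad\Psi(w,z)=\varphi(z)+\frac{\|w-z\|^2}L,$$
where the positive integer $L$ sets the length of an epoch. The next lemma shows that about $L$ epochs are needed for $\Psi$ to grow appreciably.

**Lemma 9.** *There are $\eta\in(0,1)$ and $C$, depending only on $T$, with the following property. Put $\epsilon=\eta/L$, and run the random order from a point $w_0$ with $\Psi(w_0,z)\le\epsilon^2$. Then for every outcome,*
$$\max_{j\le2L}\|w_j-z\|^2\le CL\epsilon^2,\qquad\sum_{j\le2L}\|n_j\|^2\le CL\epsilon^2 .\tag{7}$$
*Moreover, there are points $z_j$, determined by $(w_0,z)$, such that for an independent uniform $\ell\in\{L,\dots,2L-1\}$,*
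$$\mathbb E\,\Psi(w_\ell,z_\ell)\le\Psi(w_0,z)+\frac{C\epsilon^2}L .$$

*Proof.* The constants $C$ in this proof do not depend on $\eta$. Put $e_j=w_j-z$. We have $\|e_0\|^2\le L\epsilon^2$ and $\operatorname{dist}(z,M_t)\le\sqrt{2T}\epsilon$. As long as $\|e_{j-1}\|^2\le\epsilon$, Lemma 6 gives
$$\|e_j\|^2+\tfrac12\|n_j\|^2\le\|e_{j-1}\|^2+C\epsilon^2 .$$
For small $\eta$ we have $CL\epsilon^2=C\eta\epsilon\le\epsilon$, so (7) follows by induction.

*The linear model.* Let $p_t$ be the nearest point of $M_t$ to $z$. Put $r_t=z-p_t$, let $N_t$ be the normal projection of $M_t$ at $p_t$, and define
$$\psi(x)=\frac1{2T}\sum_t\|r_t+N_tx\|^2,\qquad H=\frac1T\sum_tN_t .$$
Then $\psi(0)=\varphi(z)$, and $\psi$ has Hessian $0\le H\le I$. Let
$$x_0=e_0,\qquad x_j=x_{j-1}-\nabla\psi(x_{j-1}),\qquad z_j=z+x_j .$$

Put $\Delta_j=\psi(0)-\psi(x_j)$. The usual inequalities for gradient descent on a convex 1-smooth function say that $\Delta_j$ is nondecreasing and that
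$$\|x_j\|^2\le\|e_0\|^2+2\sum_{i=1}^j\Delta_i .$$
In particular $\Delta_j+\|e_0\|^2/(2L)\ge0$ for $j\ge L$. Let $A$ be the average of these nonnegative numbers over $L\le j<2L$.

We have $\Delta_i\le A$ for $i<L$, and $\sum_{i=L}^j\Delta_i\le LA$ for $j<2L$. Also $A\le\Psi(w_0,z)\le\epsilon^2$. Setting $\mu=\|e_0\|^2+4LA$, we obtain
$$\max_{j<2L}\|x_j\|^2\le\mu\le5\eta\epsilon,\qquad\mathbb E\,\psi(x_\ell)=\varphi(z)+\frac{3\|e_0\|^2}{4L}-\frac\mu{4L}.$$
The lower bound on $\Delta_\ell$ also gives $\psi(x_\ell)\le\epsilon^2$. By Lemma 5, $\operatorname{dist}(z_\ell,M_t)\le\|r_t+N_tx_\ell\|+\mu/2$. Hence $\varphi(z_\ell)\le\psi(x_\ell)+C\epsilon\mu$, and so
$$\mathbb E\,\varphi(z_\ell)\le\Psi(w_0,z)-\Big(\frac14-C\eta\Big)\frac\mu L .\tag{8}$$

*The learner follows the model.* Put $s_j=\|e_j\|+\epsilon$, so that $s_j^2\le CL\epsilon^2$ by (7). Suppose that step $j$ trains task $t$. Then $\|w_j-p_t\|\le2\|w_{j-1}-p_t\|\le Cs_{j-1}$. We split the step as $n_j=g_j+b_j+\tau_j$, where
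$$g_j=r_t+N_te_{j-1},\qquad b_j=-N_t(w_j-p_t),\qquad\tau_j=(I-N_t)n_j .$$
By (1) and Lemma 5,
$$\|b_j\|\le Cs_{j-1}^2,\qquad\|\tau_j\|\le Cs_{j-1}\|n_j\| .$$
Since $g_j=N_tn_j-b_j$, (7) gives $\sum_{j<2L}\|g_j\|^2\le CL\epsilon^2$.

The vectors $\xi_j=g_j-\nabla\psi(e_{j-1})$ are martingale differences, and
$$e_j-x_j=-\sum_{i=1}^j(I-H)^{j-i}(\xi_i+b_i+\tau_i).\tag{9}$$
We bound the three contributions using two facts. First, $N_t\le TH$, so every $v$ in the range of $N_t$ has the form $H^{1/2}v'$ with $\|v'\|^2\le T\|v\|^2$. This applies to $g_i$ and $b_i$. Second, $\sum_{l\ge0}(I-H)^{2l}H\le I$.

Martingale differences are orthogonal, and a variance is at most a second moment. So
$$\begin{aligned}\sum_{j<2L}\mathbb E\Big\|\sum_{i\le j}(I-H)^{j-i}\xi_i\Big\|^2&\le\sum_{i<2L}\sum_{l\ge0}\mathbb E\|(I-H)^lg_i\|^2\\&\le T\sum_{i<2L}\mathbb E\|g_i\|^2\le CL\epsilon^2 .\end{aligned}$$

Let $S=\sum_{j<2L}s_j^2$. For each $j<2L$, the same two facts give
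$$\Big\|\sum_{i\le j}(I-H)^{j-i}b_i\Big\|^2\le T\sum_{i\le j}\|b_i\|^2\le CL\epsilon^2S .$$
Cauchy–Schwarz and (7) give $\big(\sum_{i\le j}\|\tau_i\|\big)^2\le CL\epsilon^2S$ as well.

Put $X=\sum_{j<2L}\mathbb E\|e_j-x_j\|^2$. By (9) and these estimates,
$$X\le CL\epsilon^2+C\eta^2\,\mathbb ES .$$
On the other hand, $\mathbb ES\le3X+6L\mu+6L\epsilon^2$. For small $\eta$ we conclude that $X\le CL\epsilon^2+C\eta^2L\mu$. Therefore
$$\frac{\mathbb E\|w_\ell-z_\ell\|^2}L\le\frac X{L^2}\le\frac{C\epsilon^2}L+\frac{C\eta^2\mu}L .$$
Add this to (8). For small $\eta$ the total coefficient of $\mu$ is negative, and the lemma follows. □

*Proof of Theorem 3.* Let $C_1$ be the constant of Lemma 9. Take
$$L=\lfloor p\eta^2R^2/4\rfloor,\qquad N=\lfloor pL/(4C_1)\rfloor .$$
For $R\ge R_0$, both are comparable to $R^2$, and $\epsilon$ is comparable to $R^{-2}$. The first reference point is $z=w_*$, for which $\Psi(w_0,z)\le p\epsilon^2/4$.

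Run successive epochs as in Lemma 9, drawing a new length at the start of each. Stop after $N$ epochs, or earlier if an epoch ends with $\Psi>\epsilon^2$. Let $\sigma$ be the total number of steps taken. The expected final value of $\Psi$ is at most
$$p\epsilon^2/4+NC_1\epsilon^2/L\le p\epsilon^2/2 .$$
So with probability at least $1-p/2$ all $N$ epochs are run, and then $\sigma\ge NL$.

By (7), $F(j)\le CL\epsilon^2\le C/R^2$ for $j\le\sigma$. Also, $F(j-1)$ is the conditional expectation of $\|n_j\|^2$ given the past, and the past determines whether $j\le\sigma$. Hence
$$\mathbb E\sum_{j<\sigma}F(j)=\mathbb E\sum_{j\le\sigma}\|n_j\|^2\le C_1NL\epsilon^2 .$$
By Markov's inequality, $\sum_{j<\sigma}F(j)\le2C_1NL\epsilon^2/p$ with probability at least $1-p/2$.

Choose $c$ so that $k=\lfloor cR^4\rfloor\le NL$. On the intersection of the two events, the average of $F(j)$ over $j<k$ is at most $C/R^4$. Restoring the original scale multiplies $F$ by $R^2$. □

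## 6 No order lasts longer than $R^4$ rounds

The helix of Section 4 runs backward if the order is reversed. To defeat every order we need a ratchet: three affine subspaces between which every sequence of projections accumulates signed area in the same direction.

### 6.1 Three planes that always produce positive area

Regard $\mathbb C^3$ as a real space with $\langle y,y'\rangle=\operatorname{Re}\sum_jy_j\overline{y'_j}$. Write its points uniquely as $y=(1+i)b+z$ with $b,z\in\mathbb R^3$. Define three real affine planes and a function:
$$\Lambda_t=\{y:\ b_1+b_2+b_3=1,\ b_t=0,\ z\in\mathbb Re_t\},\qquad V(y)=-\tfrac12\|z\|^2 .$$
Let $P_t$ be the orthogonal projection onto $\Lambda_t$.

In what follows, $\{r,s,t\}=\{1,2,3\}$. The planes $\Lambda_s$ and $\Lambda_t$ meet at $p_r=(1+i)e_r$. We have $\|p_r\|^2=2$ and $\|p_r-p_s\|=2$. For $y\in\Lambda_s$ and $y'\in\Lambda_t$, let
$$Q(y,y')=\langle y,iy'\rangle+V(y')-V(y).$$
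This is a signed area plus a term that telescopes along any sequence of projections. Finally, let
$$K_t=\{y\in\Lambda_t:\ \|z\|\le6,\ \ |b_j-\tfrac12|\le4\text{ for }j\ne t\}.$$

**Lemma 10.** *Let $y\in\Lambda_s$, and put $D=\|y-P_ty\|$.*

1. *We have $\|y-p_r\|\le2D$.*
2. *$Q$ is a quadratic form in $(y-p_r,y'-p_r)$, and $Q(y,P_ty)\ge D^2/8$.*
3. *If $y\in K_s$, then every point of $\Lambda_t$ within distance $1/4$ of $P_ty$ lies in $K_t$.*

*Proof.* Use the orthogonal coordinates
$$y=p_r+B(1+i)(e_t-e_r)+Ze_s,\qquad y'=p_r+B'(1+i)(e_s-e_r)+Z'e_t .$$
Then $\|y-p_r\|^2=4B^2+Z^2$. Since $\langle y,iy'\rangle=b\cdot z'-z\cdot b'$, we have
$$Q(y,y')=BZ'-ZB'+\tfrac12(Z^2-Z'^2).$$
The projection $y'=P_ty$ has $B'=B/2+Z/4$ and $Z'=B$. By the Pythagorean theorem,
$$D^2=2B^2-BZ+\tfrac34Z^2\ge B^2+\tfrac12Z^2,$$
which gives the first claim. The second follows from
$$Q(y,P_ty)-\tfrac18D^2=\tfrac14\big(B-\tfrac34Z\big)^2+\tfrac1{64}Z^2 .$$
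If $|B-\frac12|\le4$ and $|Z|\le6$, then $|B'-\frac12|\le\frac{15}4$ and $|Z'|\le\frac92$. Moving a distance $1/4$ in $\Lambda_t$ changes each coordinate by at most $1/4$, which gives the third claim. □

### 6.2 Twisting the planes

Let $0<\delta\le1/2$, let $\kappa>0$ be a small absolute constant, and let $\chi$ be the cutoff from Section 4. Put
$$\rho(u)=\frac{\kappa}{1+\delta^{-2}e^{-u/10}},\qquad\gamma(u)=\frac{\rho'(u)}{\rho(u)},\qquad\tilde\rho(u)=\chi(u/\delta)\rho(u).$$
Then $0<\gamma<1/10$ and $|\gamma'|\le1/100$. Since $\rho(u)\le2\kappa\delta^2$ for $u\le\delta$, the function $\tilde\rho$ and its first two derivatives are $O(\kappa)$, uniformly in $\delta$.

Write $\Lambda_t=q_t+E_t$, where $E_t$ is a linear subspace and $\|q_t\|\le\sqrt2$. The three tasks are
$$M_t=\{(u,\ e^{iu}(\tilde\rho(u)q_t+v)):\ u\in\mathbb R,\ v\in E_t\}\subset\mathbb R\times\mathbb C^3 .$$
They are smooth embedded submanifolds and closed sets, and they contain $w_*=0$. For $u\ge\delta/5$, the cross-section of $M_t$ at $u$ is $e^{iu}\rho(u)\Lambda_t$.

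**Lemma 11.** *Each $M_t$ is $c_1$-flat, for an absolute constant $c_1\in(0,1/2]$.*

*Proof.* Let $p,q\in M_t$ have parameters $(u,v)$ and $(u+h,v')$, and put $\ell=\|p-q\|$. We must show that $\|N_p(q-p)\|\le C\ell^2$. This is clear if $\ell\ge1$, so assume $|h|\le\ell<1$.

Rotate $\mathbb C^3$ by $e^{-iu}$, and put $A(h)=e^{ih}\tilde\rho(u+h)q_t$. Then
$$q-p=\big(h,\ A(h)-A(0)+(v'\cos h-v)+iv'\sin h\big).$$
The formula $\langle y,iy'\rangle=b\cdot z'-z\cdot b'$ shows that $iE_t\perp E_t$. So $\|v'\cos h-v\|$ and $|h|\|v'\|$ are both $O(\ell)$.

The vector $\big(h,\ hA'(0)+ihv+(v'\cos h-v)\big)$ is tangent at $p$. It differs from $q-p$ only in the $\mathbb C^3$ component, by
$$A(h)-A(0)-hA'(0)+ih(v'\cos h-v)+iv'(\sin h-h\cos h)=O(\ell^2).\qquad\square$$

### 6.3 Proof of Theorem 4

Take $\delta=c_1/R$. At the end we dilate by $1/\delta$, which makes the tasks $R$-flat. If $T>3$, we use each of the three tasks at least $\lfloor T/3\rfloor$ times.

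Start at $w_0=(u_0,e^{iu_0}\rho(u_0)p_1)\in M_2$, with $u_0=\delta/2$. Then $\|w_0\|\le\delta$ and $F(0)\le C\delta^4$.

We show by induction that every iterate has the form
$$(u,\ e^{iu}\rho(u)y),\qquad u\ge\delta/3,\quad y\in K_s,\tag{10}$$
where $s$ is the last task trained (initially $s=2$). At the same time we show that every step makes progress in the potential
$$W(u,y)=U(u)+V(y)+\tfrac12\gamma(u)(\|y\|^2-2),\qquad U(u):=\int_{u_0}^u\big(\rho^{-2}+2+2\gamma^2\big).$$
Until we fix $\kappa$, the implied constants do not depend on it.

*One step.* Training the same task again does nothing. So suppose that the learner is at (10) and trains $t\ne s$. Let $D=\|y-P_ty\|$, which is $O(1)$.

Let the new first coordinate be $u_+=u+h$. Comparing with the projection inside the cross-section at $u$ gives
$$|h|\le\rho(u)D\le\kappa D .$$
As $\rho(u)\le4\kappa u$ for $u\ge\delta/3$, we have $u_+\ge\delta/4$ for small $\kappa$. So the new iterate has the form $(u_+,e^{iu_+}\rho_+y_+)$ with $y_+\in\Lambda_t$. Here we write $\rho_+=\rho(u_+)$ and $\gamma_+=\gamma(u_+)$. Put
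$$\lambda=e^{-ih}\rho(u)/\rho_+=1-(i+\gamma_+)h+O(h^2).$$
Minimality in $y_+$ and in $u_+$ gives
$$y_+=P_t(\lambda y),\qquad h=\rho_+^2\,\langle\lambda y-y_+,(i+\gamma_+)y_+\rangle .\tag{11}$$

The first equation shows that $y_+=P_ty+O(\kappa D)$. By Lemma 10, $y_+\in K_t$, both $y$ and $y_+$ are $p_r+O(D)$, and
$$Q(y,y_+)\ge D^2/8-O(\kappa D^2).\tag{12}$$
Since $\|p_r\|^2=2$, we also have
$$\langle(\lambda-1)y,(i+\gamma_+)y_+\rangle=-2(1+\gamma_+^2)h+O(\kappa D^2).$$
The second equation in (11) therefore becomes
$$hU'(u_+)=\langle y-y_+,(i+\gamma_+)y_+\rangle+O(\kappa D^2).$$
In particular $h=O(\rho_+^2D)$. As $|U''|\le\rho^{-2}$, Taylor's theorem gives $U(u_+)-U(u)=hU'(u_+)+O(\kappa^2D^2)$. Thus
$$U(u_+)-U(u)=\langle y,iy_+\rangle+\frac{\gamma_+}2\big(\|y\|^2-\|y_+\|^2-\|y-y_+\|^2\big)+O(\kappa D^2).$$
Adding the other terms of $W$, we find
$$W(u_+,y_+)-W(u,y)=Q(y,y_+)-\frac{\gamma_+}2\|y-y_+\|^2+\frac{\gamma_+-\gamma(u)}2(\|y\|^2-2)+O(\kappa D^2).$$
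The third term is $O(\kappa D)\cdot O(D)$. By (12) and $\gamma_+<1/10$, for small $\kappa$,
$$W(u_+,y_+)-W(u,y)\ge\Big(\frac18-\frac1{20}-C\kappa\Big)D^2\ge\frac{D^2}{20}.\tag{13}$$
All the errors are quadratic in $D$. So no number of small steps, such as a long alternation between two tasks, can undo the progress.

On the sets $K_t$ we have $|W-U|\le C$. Since $W$ has never decreased, $U(u_+)\ge-C$. To the left of $u_0$ we have $U'\ge(2\kappa\delta^2)^{-2}$, so $u_+\ge u_0-C\kappa^2\delta^4\ge\delta/3$. This completes the induction.

*One round.* After immediate repetitions are deleted, every round contains three consecutive distinct tasks $r,s,t$. Let $D_1$ and $D_2$ be the values of $D$ for the steps $r\to s$ and $s\to t$, and let $y\in K_s$ be the point between them. Lemma 10 and (11) give $\|y-p_t\|\le3D_1$ and $\|y-p_r\|\le2D_2$. So $3D_1+2D_2\ge2$, and $\max(D_1,D_2)\ge2/5$. By (13), every round increases $W$ by at least $1/125$.

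*The forgetting.* A point $y\in K_s$ is at distance at least 1 from one of the two vertices $p_r,p_t$ in $\Lambda_s$. By Lemma 10, some task $t\ne s$ then has $D\ge1/2$. In the notation of the step to that task,
$$\operatorname{dist}(w_k,M_t)\ge\rho_+\|\lambda y-y_+\|\ge\rho(u)(1-C\kappa)D\ge\rho(u)/4 .$$
We now fix $\kappa$ small enough for all the estimates above.

Let $u_1=20\log(1/\delta)$, so that $\rho\ge\kappa/2$ on $[u_1,\infty)$. Then
$$U(u_1)\le C\int_0^{u_1}\big(1+\delta^{-4}e^{-u/5}\big)\,du\le C\delta^{-4}.$$
After $n$ rounds, $U(u)\ge n/125-C$. So $u\ge u_1$ at all times after $C\delta^{-4}$ rounds. At such times at least $T/5$ tasks are at distance at least $\kappa/8$ from the iterate, and so $F(k)\ge c$. Dilating by $1/\delta=R/c_1$ proves the theorem. □

## 7 Remark on wide networks

Hypothesis (H) does not require the nonlinear tasks to have a common solution. It is enough that their linearizations do.

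**Corollary 12.** *Let $M_t=f_t^{-1}(0)$, where $f_t:\mathbb R^d\to\mathbb R^{d_t}$ has an $\varepsilon$-Lipschitz derivative, $\|Df_t\|\le1$, and $Df_t(w_0)Df_t(w_0)^\top\ge\sigma^2I$. Suppose that the equations*
$$f_t(w_0)+Df_t(w_0)(w-w_0)=0\qquad(t=1,\dots,T)$$
*have a common solution $w_*$ with $\|w_*-w_0\|\le1$. Then in cyclic order,*
$$\frac1T\sum_t\|f_t(w_{mT})\|^2\le\frac{CT^2}m\qquad\text{whenever }m\ge1\text{ and }mT\le\frac{c_0\sigma^2}{4\varepsilon^2}.$$

*Proof.* We check (H) with $R=\sigma/(2\varepsilon)$. The range of $m$ is empty unless $\varepsilon\le\sigma/12$. In that case the singular values of $Df_t$ are at least $\sigma/2$ within distance 5 of $w_*$.

Taylor's theorem gives $\|f_t(w_*)\|\le\varepsilon/2$. The solution of $\dot w=-Df_t(w)^+f_t(w_*)$ that starts at $w_*$ reaches $M_t$ at time 1, and it has speed at most $\varepsilon/\sigma$. So $\operatorname{dist}(w_*,M_t)\le1/R$.

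Let $p$ be a nearest point of $M_t$ to $x$, with $\|p-w_*\|\le5$. Then $x-p=Df_t(p)^\top\nu$ with $\|\nu\|\le2\|x-p\|/\sigma$. For $q\in M_t$ we have $\|Df_t(p)(q-p)\|\le\varepsilon\|q-p\|^2/2$, which gives (2).

The claim follows from Section 3, because $\|f_t(w)\|\le\operatorname{dist}(w,M_t)$. □

For example, take the two-layer network $x\mapsto N^{-1/2}\sum_{j=1}^N\pm\,\phi(\langle\theta_j,x\rangle)$ with fixed signs, $\|x\|\le1$ and $|\phi'|,|\phi''|\le1$. Let $f_t$ be the vector of residuals on task $t$, divided by the square root of the number of samples. Then $\|Df_t\|\le1$ and $\varepsilon=N^{-1/2}$. Under the other assumptions of Corollary 12, the linear forgetting bound therefore holds for $c\sigma^2N$ steps. Only the conditioning of each separate task enters, and the joint problem may be arbitrarily ill-conditioned.

## 8 Two tasks vs. three

The assumption $T\ge3$ in Theorems 2 and 4 is necessary.

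**Proposition 13.** *For two tasks in cyclic order on an $R$-flat instance, $F(k)\le C(1/k+1/R^2)$ for all $k\ge1$.*

*Proof.* For $j\ge2$, the point $w_{j-1}$ solves the task trained at step $j+1$. So $\|n_{j+1}\|\le\|n_j\|$. Also $F(k)=\frac12\|n_{k+1}\|^2$ for $k\ge1$.

Let $K=\lfloor c_0R^2\rfloor$. If $K\ge2$, then Lemma 7 and monotonicity give
$$\|n_{k+1}\|^2\le\frac4{\min(k,K-1)}.$$
If $K<2$, then $R$ is bounded, and it is enough to note that $\|n_2\|\le\|w_1-w_*\|\le2$. □

With two tasks, the length of the step is a quantity that training cannot increase. With three tasks there is no comparable variational description of the limit cycles, even for convex sets [BCC12]. On consistent linear tasks this does no lasting harm, because the distance to $w_*$ still decreases. Theorem 4 shows that arbitrarily small curvature can remove this protection, and that no choice of order restores it.
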